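# Incompressibility of Multiparameter Persistent Homology: Sharp Bounds for Vectorizing Signed Barcodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A signed barcode of an $n$-parameter filtration can be vectorized by convolving it with a Gaussian and sampling the result on a grid with $m^n$ points. We determine how many of these coordinates are needed in the worst case. We fix the bandwidth in grid units, allow any continuous encoding of the filtration, and tolerate a Euclidean error of $\varepsilon$ times the number of simplices.

For the Euler decomposition signed measure, $O(\varepsilon^{-2})$ coordinates suffice on every grid. For the Hilbert decomposition signed measure, with $n\ge3$ and in positive homological degree, the optimal number is of order $\min\{m^n,m^{2n-4}\varepsilon^{-2}\}$, for all $\varepsilon$ up to a small multiple of $m^{(n-3)/2}$. Thus, at small fixed accuracy and with four or more parameters, no continuous encoding beats the full grid by more than a constant factor. The same holds for the connected components of graphs when $n\ge12$.

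The lower bounds rest on one construction. It gives a complex whose filtrations write an arbitrary binary pattern into the Hilbert function, with amplitude of order $m^{-2}$ times the size of the complex. This order is optimal and does not deteriorate with $n$.

## 1 Introduction

### 1.1 Context

Loiseaux, Scoccola, Carrière, Botnan and Oudot [14] generate features from a simplicial complex $S$ filtered by $f:S\to\mathbb R^n$ in two steps. They first encode a Betti number, or the Euler characteristic, of all sublevel sets as a signed point measure. They then vectorize this measure, for instance by sampling its convolution with a Gaussian on a grid.

Their pipeline accepts any number of parameters, but a grid of side $m$ has $m^n$ points, and they report that coarse grids harm performance. They list this among the limitations of the method, and suggest a trainable layer that would select a small grid adapted to the data.

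There is good reason to hope for such a compression. The Euler measure has total variation at most the number $|S|$ of simplices, so only a few of its features can be large. The Hilbert measure behaves similarly with two parameters, and with more parameters it still does so on every axis-parallel plane. The question is whether homology imposes further constraints that an encoding could exploit. In the worst case, and in positive degree, we show that the constraints on planes account for all possible savings.

### 1.2 Contributions

We study the least number of real coordinates, depending continuously on $f$, that determine the feature vector up to Euclidean error $\varepsilon|S|$. We call this number the *width* (Definition 1). It is a worst case over complexes, with the bandwidth a fixed multiple of the grid step. For fixed $n$ and sufficiently small fixed $\varepsilon$, it grows with $m$ as follows.

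| Signed measure | Parameters | Width |
|---|---|---|
| Euler | any $n$ | $\Theta(1)$ |
| Hilbert, any degree | $n\le2$ | $\Theta(1)$ |
| Hilbert, degree $i\ge1$ | $n=3$ | $\Theta(m^2)$ |
| Hilbert, degree $i\ge1$ | $n\ge4$ | $\Theta(m^n)$ |
| Hilbert, degree $0$, graphs | $n\ge4$ | $\Omega(m^{\lfloor n/2\rfloor})$ |
| Hilbert, degree $0$, graphs | $n\ge12$ | $\Theta(m^n)$ |

**Sharp widths.** Theorem 1 proves the first four rows, together with the sharp dependence on $\varepsilon$. Theorem 2 treats graphs. The lower bounds put no restriction on the decoder, so they apply to any trainable layer whose output is continuous in the filtration.

**Finite encodings.** For $n\ge5$ and $i\ge1$, even a discontinuous encoding needs $\Omega(m^n)$ bits. This already happens on complexes with at most $m^{n+\delta}$ simplices, for any fixed $\delta>0$ (Theorem 3). For $n\ge3$, $i\ge1$ and small $\varepsilon\ge1/m$, recording the Hilbert function itself on the grid to within $\varepsilon|S|$ takes $\varepsilon^{-(n-1)}$ bits, up to powers of $\log m$. For the Euler characteristic, $\varepsilon^{-1}$ bits suffice, again up to such powers (Theorem 4).

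**Prescribed Hilbert functions.** For $n\ge3$ and $i\ge1$, we construct a complex on which the Hilbert function can be lowered by $A=\Omega(|S|/m^2)$ on any chosen set of grid cells, and left unchanged elsewhere (Theorem 5).

### 1.3 Related work

The Hilbert decomposition and its stability in two parameters are due to Oudot and Scoccola [16]. The fact that it has linear size in two parameters is standard; see, e.g., [11]. Any finite Hilbert pattern can be realized by attaching cells according to a presentation, as in [3]. Doing this separately for each grid cell gives an amplitude of order $|S|/m^n$, which yields only the bound valid for the Euler characteristic.

Other lower bounds in persistence concern the size of exact descriptors [10], the size of approximating filtrations [15], and the distortion of embeddings [4]. Stability under grid sampling is studied in [9], and additive sketches of coverage functions in [6]. We know of no earlier bounds on the compressibility of the features of [14] at an error proportional to the size of the complex.

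Our proofs borrow three ideas.

- The use of the Borsuk–Ulam theorem against continuous encodings is classical in approximation theory [8], as is the thresholding argument behind our upper bounds.
- Potechin [18] showed that any Boolean function has a small cost per copy when many copies are computed together, in the spirit of catalytic computation [2]. Lemma 3 is a version of this fact, proved with the interpolation technique of Cook and Mertz [7]. Applebaum and Arkis [1] establish a related phenomenon in secret sharing.
- Generic weights on a superconcentrator [17, 19] give a sparse implementation of a matrix in general position; see [5, 12].

The new difficulty is monotonicity. A program can use just the instruction for the value of a parameter, whereas a sublevel set also contains the instructions for all smaller values. Our main step disables those instructions with constant overhead.

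## 2 Background

We fix a field $\Bbbk$, a number of parameters $n$, a degree $i$ and a bandwidth $\sigma>0$. The positive constants $c,C,m_0$, and those in asymptotic notation, may depend on these choices. They never depend on $m$, $\varepsilon$ or $S$. We write $[m]=\{1,\dots,m\}$, $\mathbf 1=(1,\dots,1)$ and $|a|=\sum_j a_j$, and we denote the standard basis by $e_1,\dots,e_n$.

**Filtrations.** For a nonempty finite simplicial complex $S$, let $\mathrm{Fil}(S)$ be the set of monotonic maps $f:S\to\mathbb R^n$. It is a convex subset of $(\mathbb R^n)^S$. The sublevel sets of $f$ are $S^f_x=\{\tau:f(\tau)\le x\}$. We put
$$h^i_f(x)=\dim H_i(S^f_x;\Bbbk),\qquad h^\chi_f(x)=\chi(S^f_x).$$
The symbol $\bullet$ stands for $i$ or $\chi$. A *graph* is a complex of dimension at most one.

**Signed measures.** There is a unique finite signed point measure $\mu^\bullet_f$ with $\mu^\bullet_f(\{y:y\le x\})=h^\bullet_f(x)$ for all $x$. These are the *Hilbert* and *Euler decomposition signed measures* of [14]. By [14, Lemma 1], we have $\mu_f^\chi=\sum_\tau(-1)^{\dim\tau}\delta_{f(\tau)}$.

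**Convolution features.** Let $\varphi(s)=\exp(-s^2/2\sigma^2)$ and $K(x)=\prod_j\varphi(x_j)$. Taking the grid step as the unit of length, we define the feature vector
$$V^\bullet(f)=\big((K*\mu^\bullet_f)(x)\big)_{x\in[m]^n}\in\mathbb R^{m^n}.$$
The objects $h$, $\mu$ and $V$ are all additive under disjoint unions.

## 3 The cost of vectorizing signed barcodes

All proofs are given in Appendix A.

### 3.1 Continuous encodings

**Definition 1.** The *width* $w_\bullet(m,\varepsilon)$ is the least $k\ge0$ such that every complex $S$ admits a continuous map $\Phi:\mathrm{Fil}(S)\to\mathbb R^k$ with
$$\Phi(f)=\Phi(g)\ \Longrightarrow\ \|V^\bullet(f)-V^\bullet(g)\|_2\le\varepsilon|S|.$$
We write $w_{\mathrm{gr}}(m,\varepsilon)$ for the same quantity in degree $0$, with $S$ restricted to graphs.

An encoding from which some decoder recovers $V^\bullet$ to within $\varepsilon|S|/2$ satisfies this implication. The normalization matches the stability theorems of [14], whose bound for moving every simplex by $\varepsilon$ grid steps is proportional to $\varepsilon|S|$.

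**Theorem 1.** *Let $m\ge m_0$.*

1. *Suppose that $n\ge3$ and $i\ge1$. If $0<\varepsilon\le c\,m^{(n-3)/2}$, then*
$$w_i(m,\varepsilon)=\Theta\big(\min\{m^n,\ m^{2n-4}\varepsilon^{-2}\}\big).$$
*If $\varepsilon\ge C\,m^{(n-3)/2}$, then $w_i(m,\varepsilon)=0$.*
2. *Suppose that $\bullet=\chi$, or that $n\le2$. If $0<\varepsilon\le c$, then*
$$w_\bullet(m,\varepsilon)=\Theta\big(\min\{m^n,\ \varepsilon^{-2}\}\big).$$

The upper bounds are attained either by $V^\bullet$ itself, or by soft thresholding $V^\bullet$ and then applying a linear map.

**Theorem 2.** *Let $m\ge m_0$ and $0<\varepsilon\le c$. If $n\ge4$, then $w_{\mathrm{gr}}(m,\varepsilon)=\Omega(m^{\lfloor n/2\rfloor})$. If $n\ge12$, then $w_{\mathrm{gr}}(m,\varepsilon)=\Theta(m^n)$.*

### 3.2 Finite encodings

The complexes used for Theorem 1(1) and Theorem 2 have size at least exponential in $m$. With five or more parameters, a version of the obstruction appears on complexes barely larger than the grid.

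**Theorem 3.** *Let $n\ge5$, $i\ge1$ and $\delta>0$. For all sufficiently large $m$, there is a complex $S$ with $|S|\le m^{n+\delta}$ that has at least $2^{cm^n}$ filtrations with values in $[m+1]^n$ whose vectors $V^i$ are at pairwise Euclidean distance greater than $|S|$.*

We can also dispense with the kernel. Let $\mathrm{bits}_\bullet(m,\varepsilon)$ be the least $k$ such that every complex $S$ admits a map $\Phi:\mathrm{Fil}(S)\to\{0,1\}^k$ for which $\Phi(f)=\Phi(g)$ implies $|h^\bullet_f-h^\bullet_g|\le\varepsilon|S|$ on $[m]^n$.

**Theorem 4.** *Let $n\ge3$, $i\ge1$ and $1/m\le\varepsilon\le c$. Then*
$$c\,\varepsilon^{-(n-1)}\le\mathrm{bits}_i(m,\varepsilon)\le C\,\varepsilon^{-(n-1)}\log^5m,
\qquad
\mathrm{bits}_\chi(m,\varepsilon)\le C\,\varepsilon^{-1}\log^{2n+1}m.$$

## 4 Prescribing Hilbert functions

For $a\in\mathbb Z^n$, let $Q_a=a+[0,1)^n$. A *diagonal* is a set of the form $\{a\in\mathbb Z^n:|a|=t\}$.

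**Definition 2.** Let $\emptyset\ne T\subseteq[m-1]^n$ and $A>0$. A complex $S$ *carries $T$ with amplitude $A$*, for $h^\bullet$, if it has filtrations $f_F:S\to[m+1]^n$, indexed by all functions $F:T\to\{0,1\}$, such that
$$h^\bullet_{f_F}=h^\bullet_{f_0}-A\sum_{a\in T}F(a)\,1_{Q_a}\qquad\text{on }\mathbb R^n.$$

**Theorem 5.** *Let $n\ge3$ and $i\ge1$, and let $\emptyset\ne T\subseteq[m-1]^n$ be contained in $s$ diagonals. Then a complex $S$ of dimension $i+1$ carries $T$ for $h^i$, with some amplitude $A$. One can arrange either of the following.*

- (a) $|S|\le C\,s\,m\,A$.
- (b) *For any given $\delta>0$, both $|S|\le C_\delta\,s\,m^{1+\delta}A$ and $A\le C_\delta\,m^{n-2+\delta}$.*

The whole grid lies in $nm$ diagonals, so (a) gives $A=\Omega(|S|/m^2)$ for $T=[m-1]^n$. This order is optimal. Indeed, restricting a checkerboard pattern to a plane gives a signed measure with at least $(m-2)^2$ atoms of mass $\pm2A$. Lemma 1 below then forces $2A(m-2)^2\le4|S|$.

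**Idea of the construction.** We first express $F(a)$ through the number of cycles of a product of permutations, each depending on one coordinate of $a$. These permutations give sparse linear equations, one set for each value $b$ of each coordinate.

We then impose these equations on the symbols of a codeword. The instruction for the value $b$ reads symbol $b+1$ and sets symbol $b$ to zero, so each instruction erases the input of the preceding one. The dimension of the code is chosen so that, on one diagonal, a single symbol's worth of freedom remains. The $n$ surviving instructions then act on the same data, and the dimension of the solution space reveals $F(a)$. Off that diagonal, the dimension does not depend on $F$.

For graphs we replace the codes by switching networks, which cost more.

**Theorem 6.** *Let $n,g\ge2$, and partition $[n]$ into blocks of size at most $g$. Let $\emptyset\ne T\subseteq[m-1]^n$ be such that, for each block $B$, the sum $\sum_{j\in B}a_j$ is constant on $T$. Then a graph $S$ carries $T$ for $h^0$, with an amplitude $A$ satisfying*
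$$|S|\le C\,m^{1+\lceil\log_2(g-1)\rceil}A.$$

## 5 Conclusions

The Hilbert and Euler measures enter the pipeline of [14] in the same way, but they compress very differently. At fixed accuracy, the Euler features have an encoding whose length does not depend on the resolution. In positive degree and with at least four parameters, the Hilbert features can require a constant fraction of the grid. A guarantee for a substantially smaller continuous encoding must then use assumptions on the data, or preserve less than the whole feature vector.

**Limitations.** (1) The results concern worst-case complexes, and do not predict the performance of a classifier on a given dataset. (2) The upper bounds count coordinates, and do not address running time or the conditioning of the decoder. (3) For graphs with $3\le n\le11$, we do not determine the width.

**Future work.** The most relevant remaining case is that of graphs with three parameters, which [14] uses for molecules. We do not know whether their width stays bounded as $m$ grows. It would also be interesting to determine the widths associated with the sliced Wasserstein distance.

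## References

[1] B. Applebaum and B. Arkis. On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate. *TCC*, 2018.

[2] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[3] G. Carlsson and A. Zomorodian. The theory of multidimensional persistence. *Discrete Comput. Geom.*, 42:71–93, 2009.

[4] M. Carrière and U. Bauer. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. *SoCG*, 2019.

[5] H. Y. Cheung, T. C. Kwok, and L. C. Lau. Fast matrix rank algorithms and applications. *J. ACM*, 60(5), 2013.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182.

[7] J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.

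[8] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478, 1989.

[9] Z. Feng, A. Wachira, and G.-W. Wei. Stability of discretized multiparameter persistence under random grid translations. arXiv:2612.47414.

[10] D. Kim, W. Kim, and W. Lee. Super-polynomial growth of the generalized persistence diagram. arXiv:2412.04889.

[11] M. Lesnick and M. Wright. Computing minimal presentations and bigraded Betti numbers of 2-parameter persistent homology. *SIAM J. Appl. Algebra Geom.*, 6:267–298, 2022.

[12] Y. Li. Secret sharing on superconcentrator. arXiv preprint, 2023.

[13] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 5:85–90, 1973.

[14] D. Loiseaux, L. Scoccola, M. Carrière, M. B. Botnan, and S. Oudot. Stable vectorization of multiparameter persistent homology using signed barcodes as measures. *NeurIPS*, 2023. arXiv:2306.03801.

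[15] K. McCabe. Lower bounds for approximating the Vietoris–Rips filtration. arXiv:2607.06524.

[16] S. Oudot and L. Scoccola. On the stability of multigraded Betti numbers and Hilbert functions. *SIAM J. Appl. Algebra Geom.*, 8:54–88, 2024.

[17] N. Pippenger. Superconcentrators. *SIAM J. Comput.*, 6:298–304, 1977.

[18] A. Potechin. A note on amortized branching program complexity. *CCC*, 2017. arXiv:1611.06632.

[19] L. G. Valiant. Graph-theoretic properties in computational complexity. *J. Comput. System Sci.*, 13:278–285, 1976.

## Appendix A: Deferred proofs

### A.1 Upper bounds on the width

**Lemma 1.** *If $n=1$, then $|\mu^i_f|\le\sum_\tau\delta_{f(\tau)}$. If $n=2$, then $\mu^i_f$ has total variation at most $2|S|$.*

*Proof.* Adding one simplex changes a Betti number by at most one, which gives the first claim.

For the second, let $Z_k(x)$ be the space of $k$-cycles of $S^f_x$. We have
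$$Z_k(x)\cap Z_k(y)=Z_k(x\wedge y),\qquad Z_k(x)+Z_k(y)\subseteq Z_k(x\vee y).$$
Hence the mixed second differences of $\dim Z_k$ are nonnegative. It follows that $\dim Z_k$ is the distribution function of a positive measure, whose mass is at most the number of $k$-simplices. The claim now follows from
$$h^i_f(x)=\dim Z_i(x)+\dim Z_{i+1}(x)-\#\{\tau\in S^f_x:\dim\tau=i+1\}.\qquad\square$$

**Lemma 2.** *The map $V^\bullet$ is continuous on $\mathrm{Fil}(S)$, and*
$$\|V^\chi(f)\|_1\le C|S|,\qquad\|V^i(f)\|_1\le C\,m^{\max(n-2,0)}|S|.$$
*If $n\ge3$, then also $\|V^i(f)\|_2\le C\,m^{(n-3)/2}|S|$.*

*Proof.* For $I\subseteq[n]$ and $y\in\mathbb R^I$, consider the subcomplex $\{\tau:f_I(\tau)\le y\}$, filtered by the coordinates outside $I$. Let $\nu_y$ be its signed measure, and let $K'$ be the Gaussian in those coordinates. The identity $\varphi(x-z)=\int_z^\infty\varphi'(x-y)\,dy$ gives
$$(K*\mu^\bullet_f)(x)=\int_{\mathbb R^I}\prod_{j\in I}\varphi'(x_j-y_j)\,(K'*\nu_y)(x_{[n]\setminus I})\,dy.\tag{1}$$
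For $I=[n]$, the last factor is $h^\bullet_f(y)$. It is bounded by $|S|$ in absolute value and, at any given $f$, is locally constant in $f$ for almost every $y$. Dominated convergence gives continuity.

Note that $\varphi'$ is integrable and that $\sup_s\sum_{b\in\mathbb Z}\varphi(b-s)<\infty$. The $\ell^1$ bounds for $\chi$ and for $n\le2$ therefore follow from the bounds on total variation. For $n\ge3$, we use (1) with $I=\{3,\dots,n\}$, together with Lemma 1, to get
$$\sum_{x_1,x_2\in[m]}|V^i(f)_x|\le C|S|\qquad\text{for all }x_3,\dots,x_n.\tag{2}$$
Summing over the remaining coordinates gives the $\ell^1$ bound.

Finally, (1) with $I=[n-1]$ and Lemma 1 give $|V^i(f)_x|\le G(x_n)$, where $G(b)=C\sum_\tau\varphi(b-f_n(\tau))$. Since $\sum_bG(b)\le C|S|$, inequality (2) yields
$$\|V^i(f)\|_2^2\le\sum_{b\in[m]}G(b)\cdot Cm^{n-3}|S|\le C'm^{n-3}|S|^2.\qquad\square$$

**Proposition 1.** *If $\|V^\bullet(f)\|_1\le B|S|$ for all $S$ and $f$, then $w_\bullet(m,\varepsilon)\le\min\{m^n,\,8B^2/\varepsilon^2\}$.*

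*Proof.* The choice $\Phi=V^\bullet$ gives the first bound.

For the second, put $v=V^\bullet(f)/|S|$ and $\eta=\varepsilon^2/4B$. Define $\tilde v_x=\operatorname{sign}(v_x)\max(|v_x|-\eta,0)$. The vector $\tilde v$ is continuous in $f$, has at most $k=\lfloor4B^2/\varepsilon^2\rfloor$ nonzero entries, and satisfies $\|v-\tilde v\|_2^2\le\eta B=\varepsilon^2/4$.

A Vandermonde matrix with $2k$ rows and distinct nodes is injective on the set of vectors with at most $k$ nonzero entries. Let $\Phi(f)$ be the image of $\tilde v$ under such a matrix. Then $\Phi(f)$ determines $\tilde v$, and the triangle inequality finishes the proof. $\square$

### A.2 From patterns to lower bounds

The function $1_{Q_0}$ is the distribution function of $(\delta_0-\delta_1)^{\otimes n}$. Let $\psi$ be the convolution of this measure with $K$, so that $\psi(0)=(1-\varphi(1))^n>0$. Put $\gamma=\psi(0)/4$, and fix an integer $R\ge1$ with
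$$\sum_{z\in R\mathbb Z^n\setminus\{0\}}|\psi(z)|\le2\gamma.$$
Let $\Gamma=R\mathbb Z^n\cap[m-1]^n$. For $m\ge2R$, we have $|\Gamma|\ge(m/2R)^n$.

**Proposition 2.** *Suppose that $S$ carries $T\subseteq\Gamma$ with amplitude $A$, for $h^\bullet$. Then*
$$\|V^\bullet(f_F)-V^\bullet(f_{F'})\|_2\ge2\gamma A\|F-F'\|_2.\tag{3}$$
*Moreover, $w_\bullet(m,\varepsilon)\ge|T|/2$ whenever $\varepsilon\le\gamma A\sqrt{|T|}/|S|$. If $S$ is a graph and $\bullet=0$, the same bound holds for $w_{\mathrm{gr}}$.*

*Proof.* We drop the superscript $\bullet$. We have $V(f_F)=V(f_0)+\Lambda F$, where
$$(\Lambda y)_x=-A\sum_{a\in T}\psi(x-a)\,y_a.$$
The matrix $(\psi(x-a))_{x,a\in T}$ has diagonal entries $4\gamma$. Its off-diagonal part has absolute row and column sums at most $2\gamma$, and hence operator norm at most $2\gamma$. Thus $\|\Lambda y\|_2\ge2\gamma A\|y\|_2$ for all $y\in\mathbb R^T$, which proves (3).

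*A continuous family.* Identify $T$ with $[M]$, where $M=|T|$. For $y\in[0,1]^M$, let $f_y$ be the multilinear interpolation of the filtrations $f_F$. It belongs to $\mathrm{Fil}(S)$ by convexity. By compactness,
$$B=\max_y\|V(f_y)-V(f_0)-\Lambda y\|_2$$
is finite.

Write $\langle s\rangle=\min(1,\max(0,s))$. Let $S'$ be the disjoint union of $L$ copies of $S$. Define $g_y\in\mathrm{Fil}(S')$ by filtering the $l$th copy with $f_{y^l}$, where $y^l_a=\langle Ly_a-l+1\rangle$. Then $g_y$ is continuous in $y$, and $\sum_ly^l=Ly$. For each $a$, at most one $l$ has $y_a^l\notin\{0,1\}$. So all but at most $M$ of the vectors $y^l$ are binary, and
$$\|V(g_y)-L\,V(f_0)-L\,\Lambda y\|_2\le MB.\tag{4}$$

*An antipodal pair.* Let $k<M/2$, and let $\Phi:\mathrm{Fil}(S')\to\mathbb R^k$ be continuous. Consider the unit sphere in the $(k+1)$-dimensional space of real polynomials of degree at most $k$. Each $P$ on this sphere is nonzero at $M-k$ or more points of $[M]$. By compactness, there is $\eta>0$ such that every such $P$ satisfies $|P(a)|\ge\eta$ at $M-k$ or more points.

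Put $y(P)_a=\langle\frac12+P(a)/2\eta\rangle$. Then $\|y(P)-y(-P)\|_2\ge\sqrt{M/2}$. By the Borsuk–Ulam theorem, some $P$ has $\Phi(g_{y(P)})=\Phi(g_{y(-P)})$. By (4), the feature vectors of these two filtrations are at distance at least
$$\sqrt2\,L\gamma A\sqrt M-2MB.$$
We choose $L$, independently of $\Phi$, so large that this exceeds $L\gamma A\sqrt M\ge\varepsilon|S'|$. Then $\Phi$ fails the condition of Definition 1. $\square$

### A.3 Encoding a function in the cycles of a permutation

**Lemma 3.** *Let $2\le r\le n$ and $m\ge2$. There exist a prime $q$, a finite set $\Omega$, an integer $\ell$, and a surjection $o:\mathbb Z/\ell\to[r]$, together with permutations $\pi^F_{s,b}$ of $\Omega$ for all $F:[m]^r\to\{0,1\}$, $s\in\mathbb Z/\ell$ and $b\in[m]$, with the following properties.*

1. *For $a\in[m]^r$, the composite of the $\pi^F_{s,a_{o(s)}}$, applied in the order $s=0,\dots,\ell-1$, has $|\Omega|$ cycles if $F(a)=0$ and $|\Omega|/q$ cycles if $F(a)=1$.*
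2. *For fixed $s$, $b$ and $\omega$, the point $\pi^F_{s,b}(\omega)$ takes at most $q$ values as $F$ varies.*

*One can arrange either* (a) *$q,\ell=O(1)$, or* (b) *for any fixed integer $d\ge1$, both $q,\ell=O_d(m^{1/d})$ and $|\Omega|=O_d(m^{r-1+r/d})$.*

*Proof.* In case (a), put $e=1$. In case (b), put $\beta=\lceil m^{1/d}\rceil$ and $e=d(\beta-1)$. Let $D=(r-1)e$, and choose a prime $q$ with $D<q\le2D$.

We need an $\mathbb F_q$-vector space $W$, a map $E:[m]\to W$, and homogeneous polynomials $L_b$ of degree $e$ on $W$, such that $L_b(E(b'))$ is $1$ for $b=b'$ and $0$ otherwise. In case (a), take $W=\mathbb F_q^m$, with its standard basis and coordinate functions. In case (b), take $W=\mathbb F_q^{d+1}$ and $E(b)=(1,b_1,\dots,b_d)$, where the $b_k$ are the digits of $b-1$ in base $\beta$, and put
$$L_b(y_0,\dots,y_d)=\prod_{k=1}^d\ \prod_{0\le u<\beta,\ u\ne b_k}\frac{y_k-uy_0}{b_k-u}.$$
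The denominators are nonzero because $q>D\ge\beta-1$.

For $b\in[m]$, define a homogeneous polynomial of degree $D$ on $W^{r-1}$ by
$$P_b(y^2,\dots,y^r)=\frac1{D!}\sum_{b_2,\dots,b_r\in[m]}F(b,b_2,\dots,b_r)\prod_{j=2}^rL_{b_j}(y^j).$$
Let $\Omega=W^{r-1}\times\mathbb F_q$, with elements $(y,\zeta)$. On input $a$, perform rounds $k=0,\dots,D$. Each round has $r$ steps.

- Step $1$ adds $(-1)^{D-k}\binom Dk P_{a_1}(y)$ to $\zeta$.
- Step $j\ge2$ adds $E(a_j)$ to $y^j$ if $k<D$, and subtracts $D\,E(a_j)$ from $y^j$ if $k=D$.

Step $j$ is a permutation that depends on $a$ only through $a_j$. This defines $\ell=r(D+1)$, the map $o$, and the permutations. Only the increment of $\zeta$ depends on $F$, so property 2 holds.

Put $\xi=(E(a_2),\dots,E(a_r))$. The composite restores $y$, and adds to $\zeta$ the quantity
$$\sum_{k=0}^D(-1)^{D-k}\binom DkP_{a_1}(y+k\xi)=D!\,P_{a_1}(\xi)=F(a).$$
Here we used that $P_{a_1}(y+k\xi)$ is a polynomial in $k$ of degree at most $D$, with coefficient $P_{a_1}(\xi)$ on $k^D$. Property 1 follows. In case (b), the bound on $|\Omega|$ follows from $|\Omega|=q^{(d+1)(r-1)+1}$. $\square$

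We use the lemma in the following form. Put $Z=(\mathbb Z/\ell)\times\Omega$ and $A_0=(1-1/q)|\Omega|$, so that $|Z|\le2\ell A_0$. For $j\in[r]$ and $b\in[m]$, define $p^F_{j,b}:Z\to Z$ by
$$p^F_{j,b}(s,\omega)=\begin{cases}(s+1,\pi^F_{s,b}(\omega))&\text{if }o(s)=j,\\(s,\omega)&\text{otherwise.}\end{cases}$$
Let $G^F_a$ be the graph on $Z$ that joins $z$ to $p^F_{j,a_j}(z)$ for all $z$ and $j$, ignoring loops. It consists of $\ell$ layers, joined cyclically by perfect matchings. Its components correspond to the cycles of the composite permutation, so
$$\#\{\text{components of }G_a^F\}=|\Omega|-A_0F(a).\tag{5}$$

### A.4 Sparse codes over an arbitrary field

A *system* is a finite list of homogeneous linear equations with integer coefficients, whose solutions are taken over $\Bbbk$. Its *size* is the number of scalar unknowns plus the sum of the absolute values of all coefficients.

**Lemma 4.** *Let $X$ be a set with $L$ elements, and let $\mathcal J$ be a nonempty family of subsets of $X$. There are an integer $\kappa\ge1$ and, for each $\rho\in[L]$, a system of size at most $\lambda\kappa L$ with the following properties. Its unknowns include a vector $u_x\in\Bbbk^\kappa$ for each $x\in X$. Its solution space $\mathcal C_\rho$ has dimension $\kappa\rho$, and projects isomorphically onto $(\Bbbk^\kappa)^J$ for every $J\in\mathcal J$ with $|J|=\rho$.*

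*One can arrange either* (a) *$\lambda=O(1)$, or* (b) *$\lambda,\kappa=O(\log(2L|\mathcal J|))$.*

*Proof.* By [17, 19], there is an acyclic directed graph with $L$ inputs, $L$ outputs and $N=O(L)$ edges in which any $\rho$ inputs can be joined to any $\rho$ outputs by $\rho$ vertex-disjoint paths. After adding pendant edges, we may assume that the inputs are sources, the outputs are sinks, and no vertex is both. Index the outputs by $X$ and the edges by $0,\dots,N-1$.

Give each edge an indeterminate weight, and form the matrix of weighted path sums from inputs to outputs. For $J\in\mathcal J$, let $\Delta_J$ be its minor on the outputs $J$ and the first $|J|$ inputs. By Lindström's lemma [13], $\Delta_J$ is the signed sum of the weights of the vertex-disjoint path families between these sets. Distinct families have distinct edge sets. Hence $\Delta_J$ is a nonzero multilinear polynomial whose nonzero coefficients are $\pm1$.

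We will choose an integer $\kappa\times\kappa$ matrix $W_e$ for each edge $e$. The system has a vector unknown at each vertex. It sets all inputs after the first $\rho$ to zero. It sets the vector at each non-input vertex to the sum, over the incoming edges $e$, of $W_e$ applied to the vector at the tail of $e$. Its solutions are parametrized by the first $\rho$ inputs.

Let $p$ be the characteristic of $\Bbbk$ if this is positive, and let $p=2$ otherwise. An integer matrix that is invertible modulo $p$ is invertible over $\Bbbk$. So it suffices that, modulo $p$, the $W_e$ represent elements of a commutative $\mathbb F_p$-algebra at which every $\Delta_J$ is a unit.

(a) Substitute $\theta^{2^e}$ for the weight of edge $e$. Distinct multilinear monomials remain distinct, so $\prod_J\Delta_J$ becomes a nonzero polynomial $\Delta\in\mathbb F_p[\theta]$. Choose a power $\kappa>2^N$ of $p$ such that $\mathbb F_\kappa$ contains all roots of $\Delta$. The polynomial $\theta^\kappa-\theta-1$ equals $-1$ at these roots, so it is coprime to $\Delta$.

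Let $W_e$ be multiplication by $\theta^{2^e}$ on $\mathbb Z[\theta]/(\theta^\kappa-\theta-1)$, in the monomial basis. Since $2^e<\kappa$, each column has at most two nonzero entries, and they equal $1$. The size is therefore $O(\kappa L)$.

(b) Take the least $\kappa$ with $p^\kappa>N|\mathcal J|$. The polynomial $\prod_J\Delta_J$ is nonzero and has degree at most $N|\mathcal J|$. It is therefore nonzero at some point of $(\mathbb F_{p^\kappa})^N$. Let $W_e$ represent multiplication by the corresponding coordinate, with entries lifted to $\{0,\dots,p-1\}$. The size is $O(\kappa^2L)$. $\square$

### A.5 Proof of Theorem 5

We first assume that $T$ lies in a single diagonal $\{|a|=t\}$, so that $n\le t\le n(m-1)$. Put $r=n-1$. A point of this diagonal is determined by its first $r$ coordinates. We can thus regard $F:T\to\{0,1\}$ as a function on $[m]^r$, extended by zero, and apply Lemma 3.

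Apply Lemma 4 to $X=[n]\times[m+1]$ and the family of all sets
$$J(a)=\{(k,b)\in X:b\le a_k\},\qquad a\in\{0,\dots,m+1\}^n.$$
In both lemmas, we use the alternative (a) or (b) that matches the claim being proved.

If $|a|\le\rho$, then $J(a)$ is contained in a member of the family of cardinality $\rho$. If $|a|\ge\rho$, then it contains one. Consequently,
$$\mathcal C_\rho\to(\Bbbk^\kappa)^{J(a)}\text{ is surjective if }|a|\le\rho,\text{ and injective if }|a|\ge\rho.\tag{6}$$

**The equations.** For each $z\in Z$, take one copy of the system for $\mathcal C_{t+1}$, with unknown $u(z)$. Take also $r$ copies of the system for $\mathcal C_{t-1}$, with unknowns $v^1(z),\dots,v^r(z)$. We call the equations of these systems *permanent*.

For $(k,b)\in[n]\times[m]$, the equations with *label* $(k,b)$ are the following, for all $z\in Z$:
$$\begin{aligned}
u_{k,b}(z)&=0,\\
v^j_{k,b}(z)&=0&&\text{for }j\in[r]\setminus\{k\},\\
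v^k_{k,b}(z)&=u_{k,b+1}(z)-u_{k,b+1}\big(p^F_{k,b}(z)\big)&&\text{if }k\le r.
\end{aligned}$$
For $a\in[m]^n$, let $d_F(a)$ be the dimension of the space of common solutions of the permanent equations and the equations with label in $J(a)$.

**The dimension count.** The first line says that each $u(z)$ vanishes on $J(a)$. The right-hand side of the third line therefore vanishes whenever $b<a_k$. So the remaining conditions say that each $v^j(z)$ vanishes on $J(a-e_j)$, and that
$$v^j_{j,a_j}(z)=u_{j,a_j+1}(z)-u_{j,a_j+1}\big(p^F_{j,a_j}(z)\big).\tag{7}$$
We apply (6) in three cases.

*Case $|a|<t$.* Each $u(z)$ ranges over a space of dimension $\kappa(t+1-|a|)$. For any choice of the $u(z)$, the values prescribed for $v^j(z)$ on $J(a)$ define a nonempty affine space of dimension $\kappa(t-1-|a|)$. Hence $d_F(a)$ does not depend on $F$.

*Case $|a|>t$.* Every $u(z)$ vanishes, and then so does every $v^j(z)$. Hence $d_F(a)=0$.

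*Case $|a|=t$.* Since $|a-e_j|=t-1$, every $v^j(z)$ vanishes. Let $U\subseteq\mathcal C_{t+1}$ be the subspace of elements that vanish on $J(a)$; it has dimension $\kappa$. Since $|a+e_j|=t+1$, the map $u\mapsto u_{j,a_j+1}$ is injective on $U$. Thus (7) is equivalent to $u(z)=u(p^F_{j,a_j}(z))$. The solutions are exactly the maps $Z\to U$ that are constant on the components of $G^F_{(a_1,\dots,a_r)}$.

Put $A=\kappa A_0$. The three cases and (5) give
$$d_F(a)=\begin{cases}d_0(a)-A\,F(a)&\text{if }a\in T,\\d_0(a)&\text{if }a\in[m]^n\setminus T.\end{cases}\tag{8}$$

Now form a single list containing the permanent equations and, for each label, every equation that occurs with that label for some $F$. By Lemma 3(2), each equation in the third line has at most $q$ variants. The size of this list is therefore
$$O\big((\lambda+q)\,\kappa\,m\,|Z|\big)=O\big((\lambda+q)\,\ell\,m\,A\big).\tag{9}$$

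**The complex.** Start with a wedge of hollow triangles, one for each scalar unknown. Each nonzero scalar equation in the list determines a closed edge path, which traverses each loop as many times as its coefficient prescribes, with the corresponding orientation. Let $y_0,\dots,y_{N-1}$ be the vertices of this path. Here $N$ is three times the sum of the absolute values of the coefficients.

Add new vertices $z_0,\dots,z_{N-1},z_*$. With indices taken modulo $N$, add the triangles
$$\{y_k,y_{k+1},z_k\},\qquad\{y_{k+1},z_k,z_{k+1}\},\qquad\{z_k,z_{k+1},z_*\},$$
together with their faces. Since $N\ge3$ and $y_k\ne y_{k+1}$, this gives a simplicial complex in which a disc has been attached along the path. *Mark* the triangle $\{z_0,z_1,z_*\}$. Without its marked triangle, the disc deformation retracts onto its boundary.

Do this for every equation in the list, and call the result $S$. It does not depend on $F$, and its size is bounded by (9). Suppose that only some of the marked triangles are present. Then $H_1$ is the vector space spanned by the unknowns, modulo the corresponding equations. Its dimension equals that of the solution space of those equations.

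**The filtrations.** Give grade $\mathbf 1$ to all unmarked simplices and to the marked triangles of permanent equations. The marked triangle of an equation with label $(k,b)$ gets grade $\mathbf 1+(b-1)e_k$ if that equation occurs for $F$, and grade $(m+1)\mathbf 1$ otherwise. Marked triangles are maximal, so this defines a monotonic map $f_F$.

If $x\not\ge\mathbf 1$, the sublevel set at $x$ is empty. If $x\ge(m+1)\mathbf 1$, it is all of $S$. For every other $x$, we have
$$h^1_{f_F}(x)=d_F(a(x)),\qquad\text{where }a(x)_j=\min(\lfloor x_j\rfloor,m).$$
For $a\in[m-1]^n$, the condition $a(x)=a$ means that $x\in Q_a$. By (8), $S$ carries $T$ for $h^1$ with amplitude $A$.

For $i>1$, suspend $i-1$ times. At each suspension, give the two new vertices grade $\mathbf 1$, and give each cone the grade of its base. This shifts the homology of every nonempty sublevel set, and multiplies the size by a constant.

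**Conclusion.** The amplitude $A$ does not depend on $t$. For a set contained in $s$ diagonals, we can therefore take the disjoint union of the complexes for the individual diagonals.

In case (a), the quantities $\lambda$, $q$ and $\ell$ are bounded, so (9) gives $|S|\le CsmA$. In case (b), we have $\lambda,\kappa=O(\log m)$, so
$$(\lambda+q)\ell=O_d(m^{2/d}),\qquad A=O_d(m^{n-2+n/d}).$$
Choosing $d\ge n/\delta$ completes the proof. $\square$

### A.6 Proof of Theorem 6

All vertices will have grade $\mathbf 1$, and all edges will have grades in $[m+1]^n$. As above, we only need to consider points $x\ge\mathbf 1$ with $x\not\ge(m+1)\mathbf 1$. We write $a=a(x)$.

**Threshold networks.** For $I\subseteq[n]$ and $t\in\mathbb Z$, we build a filtered graph $N(I,t)$ with two terminals, which are connected at $x$ exactly when $\sum_{j\in I}a_j\ge t$.

If $|I|\le1$, use a path with two edges. Give them grade $\mathbf 1$ if the condition always holds, and grade $(m+1)\mathbf 1$ if it never holds. Otherwise $I=\{j\}$ and $2\le t\le m$, and we use the grade $\mathbf 1+(t-1)e_j$.

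If $|I|\ge2$, split $I$ into nonempty sets $I_1,I_2$ of size at most $\lceil|I|/2\rceil$. For each integer $0\le t'\le nm$, connect $N(I_1,t')$ and $N(I_2,t-t')$ in series. Then connect all these networks in parallel. By induction, $N(I,t)$ has size $O(m^{\lceil\log_2|I|\rceil})$ for nonempty $I$.

**The graph.** Let $t_B$ be the value of the sum over the block $B$ on $T$. Extend $F$ by zero, and apply Lemma 3(a) with $r=n$. Start with the vertex set $Z\cup\{*\}$. For each $z=(s,\omega)\in Z$, let $j=o(s)$, let $B$ be the block containing $j$, and add the following.

- For each $b\in[m]$, add a vertex $z^b$. Join it to $z$ by $N(\{j\},b)$ and $N(B\setminus\{j\},t_B-b)$ in series.
- Join $z^b$ by an edge to every possible value of $p^F_{j,b}(z)$. In $f_F$, the edge to the actual value has grade $\mathbf 1$, and the others have grade $(m+1)\mathbf 1$.
- For every block $B'$, join $z$ to $*$ by $N(B',t_{B'}+1)$.

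We have $|Z|=O(A_0)$ and $\lceil\log_2g\rceil\le1+\lceil\log_2(g-1)\rceil$. The resulting graph therefore has the required size, with $A=A_0$.

**The components.** Each $z^b$ is always connected to a vertex of $Z$. So a component that misses $Z\cup\{*\}$ lies in the interior of one of the attached networks, and the number of such components does not depend on $F$. We count the other components.

If some block sum of $a$ exceeds its prescribed value, then all of $Z\cup\{*\}$ lies in one component.

Otherwise, $*$ is not connected to $Z$. The network between $z$ and $z^b$ connects its terminals exactly when
$$a_j+\Big(t_B-\sum_{k\in B}a_k\Big)\le b\le a_j.$$
This holds for no $b$ if the block sum is less than $t_B$, and only for $b=a_j$ if it equals $t_B$. Hence the connections on $Z$ are those of $G^F_a$, with the matchings that belong to deficient blocks removed.

If $k\ge1$ matchings are removed, there are $k|\Omega|$ components on $Z$, independently of $F$. If none is removed, then all block sums have their prescribed values, and (5) gives $|\Omega|-A_0F(a)$ components. Thus the graph carries $T$ with amplitude $A_0$. $\square$

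### A.7 Proofs of Theorems 1–4

*Proof of Theorem 1.* The upper bounds follow from Lemma 2 and Proposition 1. The vanishing claim follows from the $\ell^2$ bound in Lemma 2.

For the lower bound in (1), let $1\le s\le m$. The set $\Gamma$ lies in $nm$ diagonals. Let $T$ be its intersection with the $s$ most populated ones, so that $|T|\ge s|\Gamma|/nm\ge c\,s\,m^{n-1}$. By Theorem 5(a) and Proposition 2, there is $c_1>0$ such that
$$w_i(m,\varepsilon)\ge\tfrac c2\,s\,m^{n-1}\qquad\text{whenever}\qquad\varepsilon\le c_1\,m^{(n-3)/2}s^{-1/2}.$$
For $\varepsilon\le c_1m^{(n-3)/2}$, the choice $s=\min\{m,\lfloor c_1^2m^{n-3}/\varepsilon^2\rfloor\}\ge1$ gives the claim.

For the lower bound in (2), let $T\subseteq\Gamma$, and take $2^{n-1}$ isolated vertices for each $a\in T$. Give them the grades $a+e$, where $e\in\{0,1\}^n$ ranges over the vectors of even weight if $F(a)=0$, and over those of odd weight if $F(a)=1$. This complex carries $T$ with amplitude $1$ for $h^\chi$ and for $h^0$. For $h^i$ with $i\ge1$, replace each vertex by the boundary of an $(i+1)$-simplex.

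In all cases $|S|\le C|T|$. Proposition 2 then gives $w_\bullet\ge|T|/2$ whenever $\varepsilon\le\gamma/(C\sqrt{|T|})$. We conclude by taking $|T|=\min\{|\Gamma|,\lfloor\gamma^2/C^2\varepsilon^2\rfloor\}$. $\square$

*Proof of Theorem 2.* Put $m'=\lfloor(m-1)/R\rfloor$. Partition $[n]$ into pairs and at most one singleton. Let $T\subseteq\Gamma$ consist of the points whose pair sums all equal $(m'+1)R$ and whose singleton coordinate, if there is one, equals $R$. Then $|T|=(m')^{\lfloor n/2\rfloor}$, and Theorem 6 with $g=2$ gives $|S|\le CmA$. For $n\ge4$, the ratio $A\sqrt{|T|}/|S|$ is bounded below by a positive constant, so Proposition 2 gives the first claim.

For the second claim, apply Theorem 6 with a single block to each diagonal of $\Gamma$. The amplitude $A_0$ is the same each time. The disjoint union therefore carries $\Gamma$, with
$$|S|\le Cm^{2+\lceil\log_2(n-1)\rceil}A.$$
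For $n\ge12$, we have $2+\lceil\log_2(n-1)\rceil\le n/2$. Hence $A\sqrt{|\Gamma|}/|S|$ is again bounded below, and Proposition 2 gives $w_{\mathrm{gr}}\ge|\Gamma|/2$. The choice $\Phi=V^0$ gives the upper bound $m^n$. $\square$

*Proof of Theorem 3.* Apply Theorem 5(b) to $\Gamma$, with $\delta'=\min(\delta/3,1/4)$ in place of $\delta$. For large $m$, we get
$$|S|\le C_{\delta}\,m^{2+\delta'}A\le C'_{\delta}\,m^{n+2\delta'}\le m^{n+\delta}.$$
By the Gilbert–Varshamov bound, there are at least $2^{c|\Gamma|}$ functions $F$ at pairwise Hamming distance at least $|\Gamma|/4$. By (3), their feature vectors are at pairwise distance at least
$$\gamma A\sqrt{|\Gamma|}\ge c_\delta\,m^{n/2-2-\delta'}|S|.$$
Since $n\ge5$, the exponent is at least $1/4$. The distance therefore exceeds $|S|$ for large $m$. $\square$

*Proof of Theorem 4.* For the lower bound, let $m'=\lfloor c_1/\varepsilon\rfloor$, where $c_1\le1$ is a small constant. Then $2\le m'\le m$ when $1/m\le\varepsilon\le c_1/2$. Some diagonal meets $[m'-1]^n$ in a set $T$ with
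$$|T|\ge\frac{(m'-1)^n}{nm'}\ge c\,\varepsilon^{-(n-1)}.$$
By Theorem 5(a), a complex carries $T$ with $A\ge|S|/Cm'$. This exceeds $\varepsilon|S|$ if $c_1<1/C$. The $2^{|T|}$ filtrations $f_F$ must then receive distinct encodings.

For the upper bounds, it suffices to reconstruct the function to within $O(\varepsilon|S|)$, and then rescale $\varepsilon$ by a constant. Replacing each $f_j$ by $\max(1,\lceil f_j\rceil)$ does not change the sublevel sets at grid points. We may thus assume that all atoms have positive integer coordinates, and ignore those outside the grid.

Consider a signed measure on $[m]^d$, with $d\le n$, whose total variation is at most $2|S|$. Put $H=(1+\log_2m)^d$. There are at most $H$ shapes of dyadic boxes with sides at most $m$, and every box $\prod_j[x_j]$ is a disjoint union of at most $H$ dyadic boxes.

Round the mass of each dyadic box toward zero, to a multiple of $\varepsilon|S|/H$. For each shape, at most $2H/\varepsilon$ values remain nonzero. Each of these values, with its position, can be recorded in $O(\log m)$ bits. Thus $O(\varepsilon^{-1}\log^{2d+1}m)$ bits determine the distribution function to within $\varepsilon|S|$. Taking $d=n$ proves the bound for $\chi$.

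For $h^i$ and each $j\ge3$, partition $[m]$ into at most $1+n/\varepsilon$ intervals, on each of which $b\mapsto\#\{\tau:f_j(\tau)\le b\}$ varies by at most $\varepsilon|S|/n$. Moving $x_3,\dots,x_n$ to the left endpoints of their intervals removes at most $\varepsilon|S|$ simplices from $S^f_x$. It therefore changes $h_f^i(x)$ by at most $\varepsilon|S|$.

Record these partitions. For each of the $O(\varepsilon^{-(n-2)})$ tuples of left endpoints, encode the resulting function of $(x_1,x_2)$, using Lemma 1 and the case $d=2$ above. The total is $O(\varepsilon^{-(n-1)}\log^5m)$ bits. $\square$
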